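\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\md}{\mathrm{mod}}
\newcommand{\Pf}{P_{\mathrm{f}}}
\newcommand{\pf}{p_{\mathrm{f}}}
\newcommand{\Vf}{V_{\mathrm{f}}}

\begin{document}
\title{On the closed-loop guarantees of multi-step stochastic MPC:\\ A short proof and a corrected terminal constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multi-step stochastic model predictive control scheme of K\"ohler, Geuss, and Zeilinger for linear systems with bounded, zero-mean, i.i.d.\ disturbances and a convex linear-quadratic stage cost that is bounded below. We give a short, self-contained proof of recursive feasibility, chance constraint satisfaction, and the average performance bound (with two misprints in the cost formulas corrected). All constraints are written as one family of inequalities, which is monotone in the number of measured disturbances taken into account. If the terminal constraints are the exact continuation of the stage constraints, the proof applies to every prediction horizon $N$ and reset period $M$. It also applies to the terminal sets as originally printed if $M\leq N$ or $M=\infty$. For every other pair $(N,M)$, an example shows that the printed sets can lose feasibility.
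\end{abstract}

\section{Introduction}
Stochastic model predictive control (SMPC) computes inputs by repeated optimization, subject to constraints that must hold with a prescribed probability~\cite{book}. Its analysis has to show that the optimization stays feasible, that the closed loop attains these probabilities, and that the average cost is suitably bounded.

\subsubsection*{Robust techniques}
For bounded disturbances, feasibility can be maintained by letting the constraint tightening grow by one worst-case disturbance per prediction step~\cite{chisci}. Robust-stochastic MPC~\cite{explicit}, \cite[Chap.~8]{book} follows this rule, but covers the most recent disturbance by a quantile.

\subsubsection*{Indirect feedback and reconditioning}
Indirect feedback SMPC~\cite{indirect} constrains a nominal trajectory that starts at time zero and is never reset. Other schemes update the constraints using the realized disturbances~\cite{wang,lee,bartos}. In particular, \cite{lee,bartos} express the constraints through the entire history of inputs and disturbances, a viewpoint that we borrow.

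\subsubsection*{Multi-step SMPC}
K\"ohler, Geuss, and Zeilinger~\cite{ms} connect robust-stochastic MPC and indirect feedback SMPC by resetting two nominal states every $M$ steps. Their main result~\cite[Thm.~3]{ms} asserts the three closed-loop properties above for this multi-step SMPC (MS-SMPC). The only proof we are aware of is~\cite[App.~A]{ms}. It checks four groups of constraints, separately for steps with and without a reset, and it refers to earlier work for parts of the probability and cost arguments.

\subsubsection*{Contribution}
We give a simpler proof in the setting of~\cite{ms} (Sec.~\ref{sec:setup}). Every constraint of MS-SMPC is shown to have the form $g_t^\tau\leq\one$, where $t$ is the constrained time and $\tau$ counts the disturbances that enter with their measured values. A one-line computation shows that $g_t^\tau$ is non-increasing in $\tau$ up to $t-M$. This gives both recursive feasibility and the chance constraints. The performance bound follows from the same identity by the usual expected cost decrease~\cite{indirect,interp}, which we include in full.

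Some formulas in~\cite{ms} need correction. Two are misprints concerning the cost (Rk.~\ref{rk:misprints}). In addition, the printed terminal sets are more restrictive than the tail constraints they are meant to represent. We prove the theorem for all $N,M$ with the exact tail constraints, and for $M\leq N$ or $M=\infty$ with the printed sets. The latter range cannot be enlarged: for every $N<M<\infty$, the printed statement has a counterexample.

\subsubsection*{Outline}
Sections~\ref{sec:setup} and~\ref{sec:prelim} describe the control problem and MS-SMPC. Section~\ref{sec:analysis} contains the reformulation and the main theorem, Section~\ref{sec:limit} treats the printed terminal sets for $N<M<\infty$, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\subsubsection*{Notation}
We write $\I_{[a,b]}$ and $\I_{\geq a}$ for the integers in $[a,b]$ and $[a,\infty)$, $\md(k,M)$ for the remainder of $k$ divided by $M$, and $(a)_+:=\max\{a,0\}$. Vector inequalities hold row by row, the subscript $(j)$ selects row $j$, and all entries of $\one$ equal one. Further, $\|x\|_Q^2:=x^\top Qx$. The subscript $i|k$ marks a prediction for time $k+i$ made at time $k$.

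\section{Problem setup}
\label{sec:setup}
The system is
\begin{equation}
x(k+1)=Ax(k)+Bu(k)+Dw(k),
\end{equation}
with measured state $x(k)\in\mathbb{R}^n$, input $u(k)\in\mathbb{R}^m$, and given $x(0)$. The disturbances $w(k)$ are i.i.d., have mean zero and variance $\Sigma_{\mathrm{w}}$, and take values in a compact set $\mathcal{W}$. The constraints are
\begin{equation}
\label{eq:chance}
\Pr\left[F_{(j)}x(k)+G_{(j)}u(k)\leq1\right]\geq p_j,\quad j\in\I_{[1,n_{\mathrm{c}}]},
\end{equation}
with $p_j\in(0,1]$. Hard input constraints are rows with $p_j=1$. The stage cost is
\[
\ell(x,u)=\|x\|_Q^2+x^\top q+\|u\|_R^2+u^\top r,\quad Q,R\succeq0.
\]
As in~\cite{ms}, $\ell$ is assumed to be bounded below.

\section{Preliminaries - multi-step SMPC}
\label{sec:prelim}
This section recalls the scheme from~\cite{ms}. The input is $u=Kx+c$, where $\Phi:=A+BK$ is Schur stable, and we set $\tilde F:=F+GK$. Let $\gamma_0=0$ and let $\gamma_i$, $i\geq1$, be any vectors with
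\begin{equation}
\label{eq:gamma}
\Pr\Big[\tilde F_{(j)}\sum_{l=0}^{i-1}\Phi^lDw(l)\leq\gamma_{i,(j)}\Big]\geq p_j,\quad j\in\I_{[1,n_{\mathrm{c}}]}.
\end{equation}
This includes the quantiles used in~\cite{ms} and upper bounds on them. With $a_{i,(j)}:=\max_{w\in\mathcal{W}}\tilde F_{(j)}\Phi^iDw$ and a reset period $M\in\I_{\geq1}\cup\{\infty\}$, the tightening is
\begin{equation}
\label{eq:beta}
\tilde\beta_i=\gamma_i,~i\leq M,\qquad \tilde\beta_{i+1}=\tilde\beta_i+a_i,~i\geq M.
\end{equation}
Note that $a_i\geq0$, because $w$ has mean zero.

Two nominal states start at $s(0)=z(0)=x(0)$ and follow the nominal dynamics $\xi^+=\Phi\xi+Bc$, except at $k\in\{M,2M,\dots\}$, where
\begin{equation}
\label{eq:reset}
s(k)=x(k),\quad z(k)=\Phi s(k-1)+Bc(k-1).
\end{equation}
We call $0,M,2M,\dots$ the reset times. Let $M_k:=k$ for $k<M$ and $M_k:=M+\md(k,M)$ otherwise. For $M=\infty$, the only reset time is $0$ and $\md(k,M)=k$.

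Given a horizon $N\in\I_{\geq1}$, a plan at time $k$ is a sequence $c_{\cdot|k}$ with $c_{i|k}=0$ for $i\geq N$. Applying it to the nominal dynamics from $s(k)$, $z(k)$, and $x(k)$ gives $s_{i|k}$, $z_{i|k}$, and $\bar x_{i|k}$, respectively. Its cost is
\[
\mathcal{J}(x(k),c_{\cdot|k})=\sum_{i=0}^{N-1}\ell(\bar x_{i|k},K\bar x_{i|k}+c_{i|k})+\Vf(\bar x_{N|k}),
\]
where the terminal cost is the cost of the tail,
\begin{equation}
\label{eq:Vf}
\Vf(x)=\sum_{i=0}^\infty\ell(\Phi^ix,K\Phi^ix)=\|x\|_{\Pf}^2+x^\top\pf,
\end{equation}
with $\Pf=\sum_{i\geq0}(\Phi^i)^\top(Q+K^\top RK)\Phi^i$. At time $k$, MS-SMPC solves
\begin{subequations}
\label{eq:MS}
\begin{align}
&\min_{c_{\cdot|k}}~\mathcal{J}(x(k),c_{\cdot|k})\quad\text{s.t., for all }i\in\I_{\geq0},\\
\label{eq:MS_z}
&\tilde Fz_{i|k}+Gc_{i|k}\leq\one-\tilde\beta_{i+M_k}~\text{ if }i<2M-M_k,\\
\label{eq:MS_s}
&\tilde Fs_{i|k}+Gc_{i|k}\leq\one-\tilde\beta_{i+\md(k,M)}~\text{ otherwise},
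\end{align}
\end{subequations}
and applies $c(k)=c^\star_{0|k}$, where $^\star$ marks a minimizer.\footnote{As in~\cite{ms}, a feasible problem is understood to have a minimizer, which we take to be selected by a fixed measurable rule. Existence is automatic if $R\succ0$ or if the input constraints define a bounded set. It also holds if the terminal constraints reduce to finitely many inequalities, since a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there~\cite{fw}.}

The rows $i\geq N$ of Problem~\eqref{eq:MS} only involve $s_{N|k}$ and $z_{N|k}$, so they are terminal constraints. The terminal sets in~\cite{ms} are introduced to represent these rows. However, the formulas~\cite[(26)]{ms} amount to
\begin{subequations}
\label{eq:printed}
\begin{align}
\label{eq:printed_s}
\tilde Fs_{i|k}&\leq\one-\tilde\beta_{i+\md(k,M)},&&i\geq N,\\
\label{eq:printed_z}
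\tilde Fz_{i|k}&\leq\one-\tilde\beta_{i+2M-1},&&i\geq N.
\end{align}
\end{subequations}
Here, \eqref{eq:printed_z} is imposed only if $N<2M-M_k$, since only then does~\cite[(25g)]{ms} define $z_{N|k}$ (see also footnotes~6 and~8 there). For $M=\infty$, its tightening is a constant vector $\gamma_{\max}$. Replacing the rows $i\geq N$ of Problem~\eqref{eq:MS} by~\eqref{eq:printed} gives~\cite[Problem~(25)]{ms}, which we call the \emph{printed variant}.

\begin{definition}(Closed-loop properties, after~\cite[Def.~1]{ms})
\label{def:good}
If the problem is feasible at $k=0$, then:
\begin{enumerate}
\item It is feasible at every $k\in\I_{\geq0}$, for all disturbances in $\mathcal{W}$.
\item The closed loop satisfies~\eqref{eq:chance} at every $k\in\I_{\geq0}$.
\item The average cost is at most that of $u=Kx$, namely
\[
\limsup_{T\to\infty}\frac1T\,\E\Big[\sum_{k=0}^{T-1}\ell(x(k),u(k))\Big]\leq\sigma,
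\]
where $\sigma:=\mathrm{tr}(\Pf D\Sigma_{\mathrm{w}}D^\top)$.
\end{enumerate}
\end{definition}

\begin{remark}(Misprints)
\label{rk:misprints}
Our $\sigma$ and $\Vf$ are the quantities that~\cite{ms} describes in words. Formula~\cite[(16)]{ms} omits $D$. Formula~\cite[(14b)]{ms} has the wrong sign, since~\eqref{eq:Vf} gives $\pf=\Phi^\top\pf+q+K^\top r$, in agreement with~\cite[Ass.~4]{interp} and~\cite[(21)]{bartos}.\footnote{The sign matters. Take $x^+=u+w$, $K=0$, $N=1$, $\ell=x^2+4x+u^2$, and inactive constraints. The printed sign gives $\pf=-4$, hence $u\equiv1$ and average cost $\sigma+6$.}
\end{remark}

\section{Closed-loop analysis}
\label{sec:analysis}

\subsection{Conceptual idea}
Consider the constraint for a fixed time $t$ while the current time $k$ advances. The last $M$ disturbances before $t$ are always covered by the same quantile. Each earlier disturbance is first covered by its worst case, which a reset may later replace by its measured value. Such a replacement can only relax the constraint, so the previous plan stays feasible. Making all remaining replacements leaves only the quantile, which is the chance constraint.

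\subsection{Reformulation and guarantees}
We identify a plan at time $k$ with the complete sequence
\[
\bc=(c_t)_{t\geq0}=(c(0),\dots,c(k-1),c_{0|k},c_{1|k},\dots).
\]
Let $x_t^\tau$ be the state at time $t$ that results from $x(0)$, the sequence $\bc$, and the disturbances $w(0),\dots,w(\tau-1),0,0,\dots$. By linearity,
\begin{equation}
\label{eq:step}
x_t^{\tau+1}-x_t^\tau=\begin{cases}\Phi^{t-1-\tau}Dw(\tau)&t>\tau,\\0&t\leq\tau.\end{cases}
\end{equation}
For $\tau\in\I_{[0,t]}$, define
\[
g_t^\tau:=\tilde Fx_t^\tau+Gc_t+\tilde\beta_{t-\tau}.
\]
For $\tau<t-M$, equations~\eqref{eq:beta} and~\eqref{eq:step} give
\[
g_t^{\tau+1}-g_t^\tau=\tilde F\Phi^{t-1-\tau}Dw(\tau)-a_{t-1-\tau}\leq0.
\]
Hence, for every $\bc$ and all disturbances in $\mathcal{W}$,
\begin{equation}
\label{eq:mono}
g_t^0\geq g_t^1\geq\dots\geq g_t^{(t-M)_+}.
\end{equation}
For each $t$, Problem~\eqref{eq:MS} constrains one member of this chain.

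\begin{proposition}
\label{prop:form}
Let $\tau(k,t)$ be the largest reset time not exceeding $\min\{k,(t-M)_+\}$. The constraints of Problem~\eqref{eq:MS} at time $k$ are
\begin{equation}
\label{eq:one}
g_t^{\tau(k,t)}\leq\one,\quad t\in\I_{\geq k}.
\end{equation}
\end{proposition}

This is only a change of indices (App.~\ref{app:form}).

\begin{theorem}
\label{thm:main}
Consider the setup of Sections~\ref{sec:setup}--\ref{sec:prelim} with any $N\in\I_{\geq1}$ and $M\in\I_{\geq1}\cup\{\infty\}$. Then MS-SMPC with Problem~\eqref{eq:MS} has all three properties in Definition~\ref{def:good}. If $M\leq N$ or $M=\infty$, so does the printed variant.
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\subsection{Discussion}
In the form~\eqref{eq:one}, the usual shifted candidate is the unchanged sequence $\bc$, and a reset merely increases $\tau$. Thus, the distinctions in~\cite[App.~A]{ms} between $s$ and $z$, between stage and terminal constraints, and between steps with and without a reset are not needed. The chance constraints follow from a pathwise inequality, with no conditional probabilities.

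The single step in~\eqref{eq:mono} is the classical tightening argument of~\cite{chisci,explicit}. The simplification comes from Proposition~\ref{prop:form}, which lets this step account for all constraints of Problem~\eqref{eq:MS} and for both of the first two properties.

\begin{remark}(Other reset rules)
Parts~I--III of the proof only use that $\tau(k,t)$ is non-decreasing in $k$ and at most $\min\{k,(t-M)_+\}$. They therefore also apply to~\eqref{eq:one} with $\tau(k,t)=\min\{k,(t-M)_+\}$. By~\eqref{eq:mono}, given the same past, this rule admits every plan that is feasible for Problem~\eqref{eq:MS}.
\end{remark}

\section{Limitations of the printed terminal sets}
\label{sec:limit}
Both case studies in~\cite{ms}, with $(N,M)=(75,35)$ and $(30,2)$, have $M\leq N$. For finite $M$, this condition cannot be removed from the last claim of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:counter}
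For all integers $1\leq N<M$, there is a scalar instance of the setup for which the printed variant is feasible at $k=0$ and, with probability at least $2^{-M}$, infeasible at some $k\leq2M$.
\end{proposition}

The example is in Appendix~\ref{app:counter}. The affected step in~\cite[App.~A]{ms} is the estimate $\one-\tilde\beta_{N+i+M}\leq\one-\tilde\beta_{N+i+2M-1}$, whereas~\eqref{eq:beta} gives the reverse inequality. Imposing~\eqref{eq:printed_z} at every time does not help: the same example then loses feasibility for all $N\geq1$ and all finite $M\geq2$.

\section{Conclusion}
\label{sec:conclusion}
We derived the closed-loop guarantees of MS-SMPC by adding one disturbance at a time to a trajectory with fixed inputs $\bc$. With exact tail constraints, the argument covers all horizons and reset periods. With the printed terminal sets, the guarantees hold for all admissible problem data precisely when $M\leq N$ or $M=\infty$.

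\begin{thebibliography}{10}
\bibitem{book} B.~Kouvaritakis and M.~Cannon, \emph{Model Predictive Control: Classical, Robust and Stochastic}. Springer, 2016.
\bibitem{chisci} L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, no.~7, pp.~1019--1028, 2001.
\bibitem{explicit} B.~Kouvaritakis, M.~Cannon, S.~V. Rakovi\'c, and Q.~Cheng, ``Explicit use of probabilistic distributions in linear predictive control,'' \emph{Automatica}, vol.~46, no.~10, pp.~1719--1724, 2010.
\bibitem{indirect} L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible stochastic model predictive control using indirect feedback,'' \emph{Automatica}, vol.~119, 109095, 2020.
\bibitem{wang} K.~Wang and S.~Gros, ``Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints,'' in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021, pp.~2312--2317.
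\bibitem{lee} H.~Lee, M.~Bujarbaruah, and F.~Borrelli, ``Stochastic MPC with realization-adaptive constraint tightening,'' arXiv:2209.10108, 2022.
\bibitem{bartos} M.~Bartos, A.~Didier, J.~Sieber, J.~K\"ohler, and M.~N. Zeilinger, ``Stochastic MPC with online-optimized policies and closed-loop guarantees,'' arXiv:2502.06469, 2025.
\bibitem{ms} J.~K\"ohler, F.~Geuss, and M.~N. Zeilinger, ``On stochastic MPC formulations with closed-loop guarantees: Analysis and a unifying framework - extended version,'' arXiv:2304.00069, 2023.
\bibitem{interp} J.~K\"ohler and M.~N. Zeilinger, ``Recursively feasible stochastic predictive control using an interpolating initial state constraint - extended version,'' arXiv:2203.01073, 2022.
\bibitem{fw} M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp.~95--110, 1956.
\end{thebibliography}

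\appendix
\subsection{Proof - Proposition~\ref{prop:form}}
\label{app:form}
\begin{proof}
Let $t=k+i$ and let $\kappa=k-\md(k,M)$ be the latest reset time. By~\eqref{eq:reset}, $s(k)$ and $z(k)$ are the nominal continuations of $x(\kappa)$ and $x(k-M_k)$. Hence, \eqref{eq:MS_s} reads $g_t^\kappa\leq\one$ and~\eqref{eq:MS_z} reads $g_t^{k-M_k}\leq\one$. For $k<M$, both superscripts equal $0=\tau(k,t)$. For $k\geq M$, we have $k-M_k=\kappa-M$, so $i\geq2M-M_k$ means $\kappa\leq t-M$. Thus, the superscript is $\kappa$ if $\kappa\leq t-M$ and $\kappa-M$ otherwise. Since $\kappa-M\leq t-M$, this is $\tau(k,t)$.
\end{proof}

\subsection{Proof - Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Let $\bc^k$ be the complete sequence selected at time $k$.

\textbf{Part I. Recursive feasibility:}
The sequence $\bc^k$ begins with $c(0),\dots,c(k)$ and vanishes from $k+N$ on, so it is also a plan at time $k+1$. Since $\tau(k,t)\leq\tau(k+1,t)\leq(t-M)_+$, it is feasible:
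\[
g_t^{\tau(k+1,t)}\stackrel{\eqref{eq:mono}}{\leq}g_t^{\tau(k,t)}\stackrel{\eqref{eq:one}}{\leq}\one,\quad t\in\I_{\geq k+1}.
\]

\textbf{Part II. Chance constraint satisfaction:}
Let $\mu=\min\{k,M\}$. For $\bc^k$, conditions~\eqref{eq:mono} and~\eqref{eq:one} with $t=k$ give $g_k^{k-\mu}\leq\one$. Using $x(k)=x_k^k$ and~\eqref{eq:step},
\begin{align*}
&Fx(k)+Gu(k)=g_k^{k-\mu}+\tilde F(x_k^k-x_k^{k-\mu})-\gamma_\mu\\
&\qquad\leq\one+\Big(\tilde F\sum_{l=0}^{\mu-1}\Phi^lDw(k-1-l)-\gamma_\mu\Big).
\end{align*}
The disturbances are i.i.d., so by~\eqref{eq:gamma}, row $j$ of the last bracket is non-positive with probability at least $p_j$. This is~\eqref{eq:chance}.\footnote{If a hard constraint uses $\gamma_{i,(j)}=\sum_{l<i}a_{l,(j)}$, as in~\cite[(11)]{ms}, its row of the bracket is non-positive for all disturbances in $\mathcal{W}$.}

\textbf{Part III. Performance bound:}
We first check that $\mathcal{J}$ is bounded below. If $\Pf x=0$, each function $\lambda\mapsto\ell(\lambda\Phi^ix,\lambda K\Phi^ix)$ is linear and bounded below, hence zero, so $x^\top\pf=0$ by~\eqref{eq:Vf}. Thus, $\pf$ lies in the range of $\Pf$, and completing the square bounds $\Vf$ from below. Hence, $\mathcal{J}\geq\mathcal{J}_{\min}$ for some constant $\mathcal{J}_{\min}$.

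Define $L_k(\bc):=\sum_{t\geq0}\ell(x_t^k,Kx_t^k+c_t)$, which converges absolutely because $\Phi$ is Schur stable and $\bc$ has finite support. For any plan at time $k$,
\begin{equation}
\label{eq:L}
L_k(\bc)=\sum_{t=0}^{k-1}\ell(x(t),u(t))+\mathcal{J}(x(k),c_{\cdot|k}),
\end{equation}
so $\bc^k$ minimizes $L_k$ over the feasible plans. Using Part~I and then expanding the squares with~\eqref{eq:step} yields
\begin{align*}
L_{k+1}(\bc^{k+1})&\leq L_{k+1}(\bc^k)\\
&=L_k(\bc^k)+h_k^\top w(k)+\|Dw(k)\|_{\Pf}^2,
\end{align*}
where $L_k(\bc^k)$ and the vector $h_k$ depend only on $w(0),\dots,w(k-1)$. Each $L_k(\bc^k)$ is bounded below by~\eqref{eq:L}, so we may take expectations, first over $w(k)$. This gives $\E[L_{k+1}(\bc^{k+1})]\leq\E[L_k(\bc^k)]+\sigma$. By induction and~\eqref{eq:L},
\[
\E\Big[\sum_{t=0}^{T-1}\ell(x(t),u(t))\Big]\leq T\sigma+L_0(\bc^0)-\mathcal{J}_{\min}.
\]
Dividing by $T$ and letting $T\to\infty$ proves the third property.

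\textbf{Part IV. Printed variant:}
Let $M\leq N$ or $M=\infty$. For $k\geq M$ we have $2M-M_k\leq N$, and for $k<M$ we have $s_{\cdot|k}=z_{\cdot|k}$ and $M_k=\md(k,M)$. In both cases, \eqref{eq:printed_s} equals the rows $i\geq N$ of Problem~\eqref{eq:MS}. The printed variant therefore only adds~\eqref{eq:printed_z}, and only for $k<2M-N\leq M$. At these times it reads
\[
\tilde Fx_t^0\leq\one-\tilde\beta_{t-k+2M-1},\quad t\geq k+N.
\]
This condition only relaxes as $k$ grows, since $a_i\geq0$ (for $M=\infty$, the tightening is constant). Hence, $\bc^k$ is still feasible at time $k+1$, and Parts~II and~III apply unchanged.
\end{proof}

\subsection{Proof - Proposition~\ref{prop:counter}}
\label{app:counter}
\begin{proof}
Let $\delta=2^{-N-2M}$. Choose $b\in(0,1)$ and $\varepsilon>0$ with $b(1+\delta)-2\varepsilon>1$. Consider
\[
x(k+1)=\tfrac12x(k)+u(k)+w(k),\quad x(0)=0,
\]
with $K=0$, $\ell=x^2+u^2$, and $w(k)$ uniform on $\mathcal{W}=\{-b/2,b/2\}$. Impose $x\leq1$ and $|u|\leq\varepsilon$ with $p_j=1$, and use the smallest $\gamma_i$ in~\eqref{eq:gamma}. The input rows are not tightened, and the state row has $\tilde\beta_i=b(1-2^{-i})<1$. Hence, the zero plan is feasible at $k=0$.

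With probability $2^{-M}$, we have $w(0)=\dots=w(M-1)=b/2$. Suppose that, for such a realization, the problem is feasible at all $k\leq2M$. At $k=2M$, we have $N<M=2M-M_k$, so~\eqref{eq:printed_z} is imposed. All past and planned inputs are at least $-\varepsilon$, and therefore
\[
z_{N|2M}=x_{N+2M}^M\geq b\delta(2^M-1)-2\varepsilon.
\]
With $\tilde\beta_{N+2M-1}=b(1-2\delta)$ and $M\geq2$, we obtain
\[
z_{N|2M}+\tilde\beta_{N+2M-1}\geq b(1+\delta)-2\varepsilon>1,
\]
which contradicts~\eqref{eq:printed_z} for $i=N$.
\end{proof}
\end{document}
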